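# A short proof of the convergence rate of the maximum smoothed likelihood method for combining diagnostic tests, with application to ROC estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Li and Yu (2026) estimate the best combination of several biomarkers by maximizing a smoothed likelihood under a monotone density ratio model. Their main theorem gives the rate $n^{-1/3}\vee\sqrt{\alpha_n}$, where $\alpha_n$ is the smoothing bias, for both the fitted disease probability and the combination coefficients. We give a short, self-contained proof that uses no entropy bound, chaining, peeling or preliminary consistency argument. The exponent $1/3$ comes from one Gaussian integral over monotone sequences, and the rate for the coefficients comes from one translation of the sample space. Three of the six original conditions are not needed, and the error bound holds in expectation at every sample size. The rates for the receiver operating characteristic (ROC) curve and the area under it (AUC) follow.

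***Keywords:*** Cube-root rate; Density ratio model; Monotone single index model; Smoothed likelihood; Wills functional.

## 1 Introduction

A diagnosis often rests on several biomarkers, which have to be reduced to one score. The score with the best ROC curve is the ratio of the densities $f$ and $g$ of the biomarkers in the diseased and healthy populations (McIntosh and Pepe, 2002). Qin and Zhang (2010) modelled this ratio by exponential tilting. Chen et al. (2016) allowed the more general form

$$
f(x)/g(x)=\phi(\beta^\tau x),\qquad x\in\mathbb R^d, \tag{1}
$$

with $\phi$ unknown and nondecreasing. Zheng, Li and Yu (2026), hereafter ZLY, fitted (1) by maximum smoothed likelihood. Their Theorem 2 gives the convergence rate of the estimator, and their Theorem 3 gives the same rate for the ROC curve and AUC.

The established route to such rates, already without smoothing, has two long stages; see Murphy et al. (1999) and Balabdaoui et al. (2019). The first extends the bracketing entropy bound for monotone functions to functions of an unknown index, and then applies a chaining inequality on successive shells around the truth. The second proves that the index estimator is consistent, and then extracts its rate from a Taylor expansion and a conditional covariance matrix. ZLY place their proofs in a supplement that we have not seen, so our comparison is with this route.

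In this paper, we replace each stage by a direct calculation. On $n$ points, a function of the form (1) is a monotone sequence in one of at most $n^{2d}$ orders. This reduces the first stage to a Gaussian integral over monotone sequences, which we bound by cutting a sequence into its isotonic blocks. For the second stage, we shift $x$ in a direction that leaves the fitted index unchanged but moves the true one.

Most of the ingredients have a history. The integral is the Wills functional in the form given by Hadwiger (1975). Its use for bounding Gaussian suprema follows Vitale (1996); see also Mourtada (2023) and Pathak and Zhivotovskiy (2026). Gao and Vitale (2001) computed the intrinsic volumes of the set of monotone sequences in the unit cube, and the order of the bound in Lemma 1 can be deduced from their formula. Our direct proof adapts the cyclic shift argument of Spitzer (1956); see Soloff et al. (2019) for related identities in isotonic regression. We also use symmetrization with a quadratic offset (Liang et al., 2015), the contraction argument (Ledoux and Talagrand, 1991; Meir and Zhang, 2003), and the count of linearly induced orders (Cover, 1967). Inequalities like our Lemma 3 appear in Andresen (2014) and Zarifis et al. (2024) under lower bounds on the design density. Our contribution is the combination of these tools into an entropy-free proof, together with the short argument for Lemma 3.

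Section 2 recalls the estimator. Section 3 states three lemmas and the main theorem, Section 4 treats the ROC curve and AUC, and Section 5 is a discussion. The conditions are listed in the Appendix. Complete proofs are in the supplementary material that follows it; they use no result of ZLY.

## 2 Maximum Smoothed Likelihood Estimation

We observe independent random samples $X_1,\dots,X_n$ from $f_0$ and $Y_1,\dots,Y_m$ from $g_0$, where $f_0$ and $g_0$ satisfy (1) with coefficient $\beta_0$. As in ZLY, $\lambda=n/(n+m)\in(0,1)$ is constant and $\beta_0\in\mathbf B=\{1\}\times\mathbf B_{-1}$. Let $\Theta$ be the set of nondecreasing functions from $\mathbb R$ to $[0,1]$, and let $\psi_0=\lambda f_0+(1-\lambda)g_0$. The model says that, for some $\theta_0\in\Theta$,

$$
\lambda f_0=p_0\psi_0,\qquad (1-\lambda)g_0=(1-p_0)\psi_0,\qquad p_0(x)=\theta_0(\beta_0^\tau x). \tag{2}
$$

Given a kernel density $K$ and nonrandom bandwidth matrices $H_1,H_2$, put $K_H(x)=|H|^{-1}K(H^{-1}x)$ and

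$$
\tilde f_n(x)=\frac1n\sum_{i=1}^nK_{H_1}(x-X_i),\qquad
\tilde g_m(x)=\frac1m\sum_{j=1}^mK_{H_2}(x-Y_j),\qquad
\hat\psi=\lambda\tilde f_n+(1-\lambda)\tilde g_m .
$$

Integrals are with respect to Lebesgue measure. The estimator $(\hat\theta,\hat\beta)$ is a maximizer over $\Theta\times\mathbf B$ of

$$
l(p)=\lambda\int\tilde f_n\log p+(1-\lambda)\int\tilde g_m\log(1-p),\qquad p(x)=\theta(\beta^\tau x).
$$

We write $\hat p(x)=\hat\theta(\hat\beta^\tau x)$. The fitted densities are $\hat f=\hat p\hat\psi/\lambda$ and $\hat g=(1-\hat p)\hat\psi/(1-\lambda)$.

## 3 Asymptotic Properties

The estimation error and the smoothing bias are measured by

$$
D(\theta,\beta)=\left[\int\{\theta(\beta^\tau x)-p_0(x)\}^2\psi_0(x)\,dx\right]^{1/2},\qquad
\alpha_n=\max_{H\in\{H_1,H_2\},\ f\in\{f_0,g_0\}}\int|K_H*f-f| .
$$

ZLY denote the first quantity by $d(\theta,\beta;\theta_0,\beta_0)$. We also put

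$$
\rho_n=\frac{5n^{1/3}+2d\log n}{n},\qquad
\mathcal P=\{x\mapsto\theta(\beta^\tau x):\theta\in\Theta,\ \beta\in\mathbb R^d\}.
$$

Let $\|\cdot\|$ be the Euclidean norm and $\varphi_n$ the standard normal density on $\mathbb R^n$. For $A\subset\mathbb R^n$, define

$$
W(A)=\int\sup_{a\in A}\varphi_n(y-a)\,dy .
$$

The first lemma is the source of the cube-root rate.

**Lemma 1.** *Let $M_n=\{a\in\mathbb R^n:0\le a_1\le\dots\le a_n\le1\}$. Then $\log W(M_n)\le5n^{1/3}$.*

It yields the following bound for the kernel estimator, whatever the density $f_0$.

**Lemma 2.** *Let $b:\mathbb R^d\to[0,1]$ and $h:\mathbb R^d\times[-1,1]\to\mathbb R$ be measurable. Suppose that $h(x,\cdot)$ is $L$-Lipschitz and vanishes at $0$ for every $x$, and let $0<c\le L/2$. For $p\in\mathcal P$, put $e_p=p-b$, $h_p(x)=h(x,e_p(x))$ and*

$$
\Delta(p)=\int h_p\,(\tilde f_n-f_0)-c\int e_p^2\,(\tilde f_n+f_0).
$$

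*Then*

$$
E\sup_{p\in\mathcal P}\Delta(p)\le 2L^2\rho_n/c+2L\alpha_n .
$$

*The same holds with $(\tilde g_m,g_0,\rho_m)$ in place of $(\tilde f_n,f_0,\rho_n)$.*

The third lemma is deterministic. It holds on the whole parameter space, which is why no consistency argument is needed.

**Lemma 3.** *Under Conditions 2 and 6(ii) of the Appendix, there is a constant $C$ such that $\|\beta-\beta_0\|\le C\,D(\theta,\beta)$ for all $(\theta,\beta)\in\Theta\times\mathbf B$.*

Our main result contains Theorem 2 of ZLY, which assumes all of Conditions 1–6.

**Theorem 1.** *Suppose that Condition 6(i) holds, so that $\kappa\le p_0\le1-\kappa$ for some $\kappa>0$.*

*(a) For a universal constant $C_0$,*

$$
E\,D^2(\hat\theta,\hat\beta)\le C_0\,\kappa^{-2}(\rho_{n+m}+\alpha_n).
$$

*In particular, $D(\hat\theta,\hat\beta)=O_p(n^{-1/3})\vee O_p(\sqrt{\alpha_n})$.*

*(b) If Conditions 2 and 6(ii) also hold, then $\hat\beta-\beta_0=O_p(n^{-1/3})\vee O_p(\sqrt{\alpha_n})$.*

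**Remark 1.** Conditions 3, 4 and 5 play no part in Theorem 1, and $K$ may be any probability density. The only property required of $(\hat\theta,\hat\beta)\in\Theta\times\mathbf B$ is $l(\hat p)\ge l(p_0)$. If the estimator is not chosen measurably, $E$ denotes outer expectation.

## 4 Estimation for ROC and AUC

The true and fitted distribution functions of the score in the diseased population are

$$
F_{C,0}(u)=\int I(\beta_0^\tau x\le u)f_0(x)\,dx,\qquad
\hat F_C(u)=\int I(\hat\beta^\tau x\le u)\hat f(x)\,dx .
$$

Define $G_{C,0}$ and $\hat G_C$ in the same way from $g_0$ and $\hat g$. For $s\in(0,1)$, let

$$
\mathrm{ROC}_{C,0}(s)=1-F_{C,0}\{G_{C,0}^{-1}(1-s)\},\qquad
\widehat{\mathrm{ROC}}_C(s)=1-\hat F_C\{\hat G_C^{-1}(1-s)\},
$$

and let $\mathrm{AUC}_{C,0}$ and $\widehat{\mathrm{AUC}}_C$ be their integrals over $(0,1)$. Lemma 2 and Theorem 1 also give Theorem 3 of ZLY.

**Theorem 2.** *Under Conditions 2, 4 and 6, each of the following is $O_p(n^{-1/3})\vee O_p(\sqrt{\alpha_n})$:*

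*(a) $\sup_u|\hat F_C(u)-F_{C,0}(u)|$ and $\sup_u|\hat G_C(u)-G_{C,0}(u)|$;*

*(b) $\sup_{s\in(0,1)}|\widehat{\mathrm{ROC}}_C(s)-\mathrm{ROC}_{C,0}(s)|$;*

*(c) $|\widehat{\mathrm{AUC}}_C-\mathrm{AUC}_{C,0}|$.*

## 5 Discussion

The bound on the squared error has one term for each feature of the problem: $n^{-2/3}$ for the monotone function, $d\log n/n$ for the unknown direction, and $\alpha_n$ for the smoothing. The distribution of the biomarkers enters only through $\kappa$ and $\alpha_n$, so no tail condition or bound on the densities is involved.

We have treated nonrandom bandwidths, and data-driven choices would need a further argument. Also, the rate for $\hat\beta$ is inherited from that for $\hat p$, and the proof does not decide whether $\hat\beta$ converges faster.

## Appendix: Regularity Conditions

These are the conditions of ZLY, in their order. We split the sixth into two parts. The sample space $\mathcal X$ is the support of the distribution with density $\psi_0$.

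**Condition 1.** The density $K$ is bounded, symmetric and compactly supported.

**Condition 2.** The set $\mathbf B_{-1}\subset\mathbb R^{d-1}$ is compact.

**Condition 3.** The matrices $H_1,H_2$ are diagonal, and their diagonal entries tend to zero at a common order.

**Condition 4.** There is a constant $C$ such that, for $q\in\{f_0,g_0,K\}$, $u\in\mathbb R$ and $\beta_1,\beta_2\in\mathbf B$,

$$
\int|I(\beta_1^\tau x\le u)-I(\beta_2^\tau x\le u)|\,q(x)\,dx\le C\|\beta_1-\beta_2\| .
$$

**Condition 5.** The second smallest eigenvalue of $\mathrm{var}\{X_1-E(X_1\mid\beta^\tau X_1)\}$ is bounded away from zero for $\beta$ near $\beta_0$.

**Condition 6.** (i) For some $\kappa>0$, $\kappa\le p_0\le1-\kappa$ on $\mathbb R^d$. (ii) The function $\theta_0$ has a bounded continuous second derivative, and $(\theta_0,\beta_0)$ is the only pair in $\Theta\times\mathbf B$ with $\theta(\beta^\tau x)=p_0(x)$ for all $x\in\mathcal X$.

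**Remark 2.** In the identifiability requirement, ZLY write "for all $x$". This has to mean all $x$ in the sample space, a distinction that disappears when $\psi_0>0$ everywhere. To see why, let $f_0=g_0$ be uniform on $[0,1]^2$, let $\mathbf B=\{1\}\times[0,1]$, and take a smooth nonconstant $\theta_0$ equal to $\lambda$ on $[0,2]$. The values of $p_0$ on all of $\mathbb R^2$ determine $(\theta_0,\beta_0)$. Yet every $\beta_0\in\mathbf B$ gives the same distribution of the data, so $\beta_0$ cannot be estimated consistently.

**Remark 3.** Condition 6(ii) implies that either $\mathbf B=\{\beta_0\}$ or

$$
\gamma:=\int\theta_0'(\beta_0^\tau x)\,\psi_0(x)\,dx>0. \tag{3}
$$

*Proof.* Suppose that $\gamma=0$. Since $\theta_0'$ is continuous and nonnegative, it vanishes on $T=\{\beta_0^\tau x:x\in\mathcal X\}$. Let $J$ be the smallest interval containing $T$. If $\theta_0$ is not constant on $J$, then $\theta_0'>0$ on a subinterval of $J$, which must miss $T$. We can alter $\theta_0$ there while keeping it increasing, contrary to uniqueness. Hence $\theta_0$ is constant on $J$. This constant, paired with any $\beta\in\mathbf B$, reproduces $p_0$ on $\mathcal X$, so $\mathbf B=\{\beta_0\}$. ∎

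## Supplementary Material

### S1 Proof of Lemma 1

Write $\bar v$ for the mean of the coordinates of $v\in\mathbb R^k$, and $\mathbf 1$ for a vector of ones. Call $v$ a *block* if

$$
S_j:=\sum_{i\le j}(v_i-\bar v)\ge0\qquad\text{for all } j\le k .
$$

Let $\mathcal B_k$ be the set of blocks of length $k$, and put $w(v)=\sup_{0\le t\le1}\varphi_k(v-t\mathbf 1)$.

*Step 1: factorize over blocks.* For $v\in\mathcal B_k$ and $a\in M_k$, summation by parts gives

$$
\|v-a\|^2=\|v-\bar a\mathbf 1\|^2+\|a-\bar a\mathbf 1\|^2+2\sum_{j<k}S_j(a_{j+1}-a_j)\ge\|v-\bar a\mathbf 1\|^2 .
$$

Hence $\varphi_k(v-a)\le w(v)$. Now cut any $y\in\mathbb R^n$ at the vertices of the greatest convex minorant of the points $(j,y_1+\dots+y_j)$, $0\le j\le n$. The pieces $v^{(1)},\dots,v^{(r)}$ are blocks, because the points lie on or above the minorant. Their means are its slopes, which are strictly increasing. Moreover,

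$$
\sup_{a\in M_n}\varphi_n(y-a)\le w(v^{(1)})\cdots w(v^{(r)}). \tag{4}
$$

*Step 2: integrate over one block.* Rotating the segment $\{t\mathbf 1:0\le t\le1\}$, of length $\sqrt k$, onto a coordinate axis shows that

$$
\int_{\mathbb R^k}w=1+\sqrt{k/(2\pi)}\le2\sqrt k .
$$

If $v$ and its cyclic shift $(v_{j+1},\dots,v_k,v_1,\dots,v_j)$ are both blocks, with $0<j<k$, then $S_j\ge0$ and $-S_j\ge0$. So the $k$ cyclic shifts of $\mathcal B_k$ are disjoint up to null sets. As $w$ is invariant under these shifts, $\int_{\mathcal B_k}w\le2/\sqrt k$.

*Step 3: sum over the cuts.* For $s>0$, let $\mu$ be the measure on the disjoint union of the $\mathcal B_k$, $k\ge1$, that has density $e^{-sk}w$ on $\mathcal B_k$. Its total mass satisfies

$$
|\mu|\le2\sum_{k\ge1}e^{-sk}k^{-1/2}\le2\int_0^\infty e^{-st}t^{-1/2}\,dt=2\sqrt{\pi/s}.
$$

Multiply (4) by $e^{-sn}$, integrate over $y$, and drop the constraint that the block lengths sum to $n$. This gives

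$$
e^{-sn}W(M_n)\le\sum_{r\ge1}\mu^{\otimes r}\{\bar v^{(1)}<\dots<\bar v^{(r)}\}\le\sum_{r\ge1}\frac{|\mu|^r}{r!}\le e^{|\mu|},
$$

since the $r!$ strict orderings of the means define disjoint sets of equal measure. Taking $s=n^{-2/3}$, we obtain $\log W(M_n)\le(1+2\sqrt\pi)n^{1/3}\le5n^{1/3}$. ∎

### S2 Proof of Lemma 2

By separability of $L^1(\varphi_d)$, there is a countable subset of $\mathcal P$ from which every member can be obtained as an almost everywhere limit. By dominated convergence, restricting to it does not change $\sup\Delta$. We do so, and all suprema below are then measurable.

*Step 1: symmetrize.* Let $Z_i=X_i+H_1U_i$, where the $U_i$ are independent draws from $K$; ZLY use this construction for Monte Carlo integration. The $Z_i$ are i.i.d. with density $q=K_{H_1}*f_0$. Let $Z_1',\dots,Z_n'$ be a further independent sample from $q$. Since $|h_p+ce_p^2|\le2L$,

$$
\begin{aligned}
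\Delta(p)-2L\alpha_n&\le\int(h_p-ce_p^2)\tilde f_n-\int(h_p+ce_p^2)q\\
&=\frac1nE\Big[\sum_i\big\{h_p(Z_i)-h_p(Z_i')-ce_p^2(Z_i)-ce_p^2(Z_i')\big\}\ \Big|\ X_1,\dots,X_n\Big].
\end{aligned}
$$

Take the supremum over $p$, move it inside the conditional expectation, and take expectations. Exchanging $Z_i$ and $Z_i'$ reverses the sign of $h_p(Z_i)-h_p(Z_i')$ and preserves the sum of the quadratic terms. We may therefore multiply these differences by independent uniform signs $\epsilon_i$. Separating the two samples gives

$$
E\sup_p\Delta(p)\le2L\alpha_n+\frac2nE\sup_p\sum_i\{\epsilon_ih_p(Z_i)-ce_p^2(Z_i)\}. \tag{5}
$$

*Step 2: pass to normal multipliers.* Condition on the $Z_i$, which are almost surely distinct, and let $R$ be the conditional expectation of the last supremum in (5). Let $A$ be the set of vectors $a=(p(Z_i))_{i\le n}$, and put $a^0=(b(Z_i))_{i\le n}$.

For any bounded function $Q$ on $A$ and any $L$-Lipschitz function $\chi$,

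$$
\begin{aligned}
E\sup_{a}\{Q(a)+\epsilon_i\chi(a_i-a_i^0)\}
&\le\tfrac12\sup_{a,a'}\{Q(a)+Q(a')+L|a_i-a_i'|\}\\
&=E\sup_a\{Q(a)+L\epsilon_i(a_i-a_i^0)\}.
\end{aligned}
$$

The equality holds because symmetry in $a,a'$ allows the absolute value to be dropped. Apply this for each $i$ in turn, with $\chi=h(Z_i,\cdot)$ and the other signs held fixed. Then realize $\epsilon$ as the vector of signs of $\xi\sim N(0,I_n)$, so that $E(\xi\mid\epsilon)=\sqrt{2/\pi}\,\epsilon$. With $\sigma=L\sqrt{\pi/2}$, Jensen's inequality gives

$$
R\le E\sup_{a\in A}\{\sigma\xi^\tau(a-a^0)-c\|a-a^0\|^2\}.
$$

Put $t=2c/\sigma\le1$. The expression in braces equals $(\sigma/t)\log\{\varphi_n(\xi+ta^0-ta)/\varphi_n(\xi)\}$. By Jensen's inequality again,

$$
R\le\frac\sigma t\log\int\sup_{a\in A}\varphi_n(y+ta^0-ta)\,dy=\frac{\pi L^2}{4c}\log W(tA). \tag{6}
$$

*Step 3: count the orders.* Any $k$ hyperplanes divide $\mathbb R^d$ into at most $\sum_{j=0}^d\binom kj\le(k+1)^d$ open cells. The $\binom n2$ hyperplanes $\{\beta:\beta^\tau Z_i=\beta^\tau Z_j\}$ thus give at most $n^{2d}$ cells. The closures of the cells cover $\mathbb R^d$, and on each closure a single permutation puts the $\beta^\tau Z_i$ in nondecreasing order.

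Hence $tA$ lies in a union of at most $n^{2d}$ copies of $M_n$ with permuted coordinates. Bounding a maximum by a sum and using Lemma 1,

$$
\log W(tA)\le\log\{n^{2d}W(M_n)\}\le n\rho_n .
$$

Substitution in (6) and (5) proves the lemma. The argument for the second sample is identical. ∎

### S3 Proof of Lemma 3

By Remark 3, we may assume (3). For $v\in\mathbb R^d$ with $\beta_0^\tau v>0$, let

$$
V(v)=\int\frac{p_0(x+v)-p_0(x)}{\beta_0^\tau v}\,\min\{\psi_0(x),\psi_0(x+v)\}\,dx .
$$

The quotient is nonnegative and tends to $\theta_0'(\beta_0^\tau x)$ as $v\to0$. Translation is continuous in $L^1$, so every sequence $v\to0$ has a subsequence along which $\psi_0(\cdot+v)\to\psi_0$ almost everywhere. Fatou's lemma gives $\liminf_{v\to0}V(v)\ge\gamma>0$. We can therefore fix $r,\delta>0$ such that $V(v)\ge\delta$ whenever $\|v\|\le r$ and $\beta_0^\tau v>0$.

Let $p(x)=\theta(\beta^\tau x)$ with $\beta\ne\beta_0$, and let $u=\beta_0-t\beta$ be the component of $\beta_0$ orthogonal to $\beta$. Since $\beta$ and $\beta_0$ both have first coordinate $1$, we have $u_1=1-t$ and $\beta_0-\beta=u-u_1\beta$. Thus $u\neq0$ and

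$$
\|\beta-\beta_0\|\le(1+\|\beta\|)\|u\|. \tag{7}
$$

Take $v=ru/\|u\|$, so that $\beta^\tau v=0$ and $\beta_0^\tau v=r\|u\|$. Then $p(x+v)=p(x)$, and hence

$$
p_0(x+v)-p_0(x)\le|p-p_0|(x+v)+|p-p_0|(x).
$$

Integrating against $\min\{\psi_0(x),\psi_0(x+v)\}$ yields

$$
\delta r\|u\|\le2\int|p-p_0|\,\psi_0\le2D(\theta,\beta).
$$

Together with (7) and the boundedness of $\mathbf B$, this proves the lemma. ∎

### S4 Proof of Theorem 1

Put $e=\hat p-p_0$. The second derivative of the logarithm is at most $-1$ on $(0,1]$, so

$$
0\le l(\hat p)-l(p_0)\le\lambda\int\Big(\frac e{p_0}-\frac{e^2}2\Big)\tilde f_n+(1-\lambda)\int\Big(\frac{-e}{1-p_0}-\frac{e^2}2\Big)\tilde g_m . \tag{8}
$$

Let $\Delta_1$ and $\Delta_2$ be the functionals of Lemma 2 for the two samples, with $b=p_0$, $c=1/6$, $L=2/\kappa$ and, respectively,

$$
h(x,t)=\frac t{p_0(x)}-\frac{t^2}3,\qquad h(x,t)=\frac{-t}{1-p_0(x)}-\frac{t^2}3 .
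$$

In $\lambda\Delta_1(\hat p)+(1-\lambda)\Delta_2(\hat p)$, the terms containing $\tilde f_n$ and $\tilde g_m$ add up to the right side of (8), which is nonnegative. By (2), the terms containing $f_0$ and $g_0$ add up to

$$
-\int e\psi_0+\int e\psi_0+\Big(\frac13-\frac16\Big)\int e^2\psi_0=\frac16D^2(\hat\theta,\hat\beta).
$$

Consequently,

$$
\frac16D^2(\hat\theta,\hat\beta)\le\lambda\sup_{\mathcal P}\Delta_1+(1-\lambda)\sup_{\mathcal P}\Delta_2 .
$$

Take expectations, apply Lemma 2, and note that $\lambda\rho_n+(1-\lambda)\rho_m\le2\rho_{n+m}$. This proves the bound in (a). The rate follows from Markov's inequality, since $\rho_{n+m}=O(n^{-2/3})$. Part (b) follows from (a) and Lemma 3. ∎

### S5 Proof of Theorem 2

Let $r_n=n^{-1/3}\vee\sqrt{\alpha_n}$.

(a) Apply Lemma 2 to both samples with $b=0$, $h(x,t)=\pm t$, $L=1$ and $c=n^{-1/3}/2$. The subtracted quadratic term is at most $2c$, and $\alpha_n\le2$, so

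$$
\Gamma:=\sup_{p\in\mathcal P}\Big|\int p\,(\hat\psi-\psi_0)\Big|=O_p(n^{-1/3}+\alpha_n)=O_p(r_n).
$$

Write $I_u(x)=I(\hat\beta^\tau x>u)$. Both $(1-I_u)\hat p=\hat p-\hat pI_u$ and $(1-I_u)(1-\hat p)=1-\max(\hat p,I_u)$ are differences of two members of $\mathcal P$. In the definition of $\hat F_C(u)$, replace in turn $\hat\psi$ by $\psi_0$, $\hat p$ by $p_0$, and $\hat\beta$ by $\beta_0$. Using Condition 4 for the last replacement, we get

$$
\sup_u|\hat F_C(u)-F_{C,0}(u)|\le\{2\Gamma+D(\hat\theta,\hat\beta)\}/\lambda+C\|\hat\beta-\beta_0\|=O_p(r_n).
$$

The same bound holds for $\hat G_C$, with $1-\lambda$ in place of $\lambda$.

(b) For $z>0$, the function $\theta_z=z\hat\theta/\{1+(z-1)\hat\theta\}$ belongs to $\Theta$. Substituting it for $\hat\theta$ changes $l$ by

$$
\lambda\log z-\int\hat\psi\log\{1+(z-1)\hat p\}.
$$

This is maximal at $z=1$, and differentiating there gives $\int\hat p\hat\psi=\lambda$. So $\hat g$ is a probability density, and $\hat G_C$, like $G_{C,0}$, is a continuous distribution function.

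Let $\hat u=\hat G_C^{-1}(1-s)$ and $u_0=G_{C,0}^{-1}(1-s)$, so that $G_{C,0}(u_0)=\hat G_C(\hat u)$. By (2), $f_0\le g_0/(\lambda\kappa)$, and therefore $|F_{C,0}(\hat u)-F_{C,0}(u_0)|\le|G_{C,0}(\hat u)-G_{C,0}(u_0)|/(\lambda\kappa)$. It follows that

$$
|\hat F_C(\hat u)-F_{C,0}(u_0)|\le|\hat F_C(\hat u)-F_{C,0}(\hat u)|+\frac{|G_{C,0}(\hat u)-\hat G_C(\hat u)|}{\lambda\kappa}.
$$

By (a), the right side is $O_p(r_n)$ uniformly in $s$.

(c) Integrate (b) over $s$. ∎
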